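# A CONVERSE TO THE BERRY–ESSEEN BOUND FOR CONVEX M-ESTIMATORS OF LOCATION, AND AN EXACTLY NORMAL M-ESTIMATOR WITH A HEAVY-TAILED SCORE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-dimensional M-estimators with a convex loss. The score is assumed to have finite positive variance near the true value, and its mean to have a positive derivative there. For estimators of location we give necessary and sufficient conditions for the normal approximation to hold at a prescribed rate, in particular at the rates $N^{-\alpha/2}$, $0<\alpha\le1$. For general convex losses the same conditions are sufficient but not necessary: we construct an M-estimator which is exactly normal for every sample size, although its score has no moment of order greater than two. Applications concern Huber's estimator, the $L_p$-median and least absolute deviation regression.

## 1. Introduction and Main Results

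Let $X,X_1,X_2,\dots$ be independent and identically distributed, and let $f(x,t)$ be a measurable loss which is convex in $t\in R$. The M-estimator $t_N$ is any measurable minimizer of $\sum_{i=1}^Nf(X_i,t)$, defined arbitrarily when no minimizer exists. It is an estimator *of location* if $X$ is real and $f(x,t)=\rho(x-t)$.

Let $f'$ be the right derivative in $t$ and let $t_0$ be the value to be estimated. We call $Y_t=f'(X,t_0+t)$ the *score* and write $L_1(t)=\mathbf EY_t$. Throughout we assume that, for some $\delta>0$,

$$\mathbf EY_t^2<\infty\ \text{ for }|t|\le\delta,\qquad L_1(0)=0,\qquad a:=L_1'(0)\in(0,\infty),\qquad\sigma^2:=\mathbf EY_0^2>0.\tag{1.1}$$

Put $b=\sigma/a$, let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set

$$\Delta_N=\sup_u\big|\mathbf P\{N^{1/2}(t_N-t_0)/b<u\}-\Phi(u)\big|.$$

Bentkus, Bloznelis and Götze (1997), cited below as BBG, bounded $\Delta_N$ under two kinds of hypotheses: smoothness of the first two moments of $Y_t$ at $t=0$, and a moment condition on $Y_t$. Their examples show that the resulting rates are sharp over classes of distributions. We ask the converse question for a *single* estimator. If $\Delta_N$ is small, must both hypotheses hold in some form? Or can a lack of smoothness cancel a lack of moments?

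For the sample mean only moments are involved. Ibragimov (1966) proved that normalized sums of copies of a centered, square integrable variable $Y_0$ approach the normal law at the rate $O(N^{-\alpha/2})$, $0<\alpha\le1$, if and only if, as $y\to\infty$,

$$\mathbf P\{|Y_0|>y\}=O(y^{-2-\alpha})\qquad\text{and, when }\alpha=1,\qquad\mathbf EY_0^3\,\mathbb I\{|Y_0|\le y\}=O(1).\tag{1.2}$$

Hall (1982) developed leading term expansions for sums, and Hall and Wang (2004) treated Student's statistic. For M-estimators, Pfanzagl (1971), BBG, Pinelis (2017) and Shao and Zhang (2022) give upper bounds, while Ferger (2025) studies the possible limit laws and their domains of attraction. We know of no earlier converse on rates for arbitrary convex losses.

Our results relate three properties: *rate*, *smoothness* and *moments*. Let $\omega$ be a positive function on $(0,\infty)$ such that $\omega$ is nondecreasing, $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. The main example is $\omega(t)=t^\alpha$, $0<\alpha\le1$. Write

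$$[y]_z=\max\{-z,\min\{y,z\}\},\qquad\overline Y_t=[Y_t]_{\sigma b/|t|}.$$

**Rate.** As $N\to\infty$,

$$\Delta_N=O\big(\omega(N^{-1/2})\big).\tag{R}$$

**Smoothness.** As $t\to0$,

$$\mathbf E\overline Y_t\big/\big(\mathbf E\overline Y_t^2\big)^{1/2}=t/b+O\big(|t|\,\omega(|t|)\big).\tag{S}$$

**Moments.** As $t\to0$,

$$\mathbf P\{|Y_t|>\sigma b/|t|\}=O\big(t^2\omega(|t|)\big),\qquad t\,\mathbf E\overline Y_t^3=O\big(\omega(|t|)\big).\tag{M}$$

**Theorem 1.1.** *Let $t_N$ be a convex M-estimator of location satisfying* (1.1). *Then* (R) *holds if and only if both* (S) *and* (M) *hold.*

Apart from (1.1), the convex function $\rho$ and the distribution of $X$ are arbitrary. For the usual losses the truncation can be removed, because

$$\mathbf E\big(|Y_t|+|Y_0|\big)|Y_t-Y_0|=O(|t|).\tag{1.3}$$

Under (1.1), this holds for every bounded score and for every $L_p$-median.

**Corollary 1.2.** *Let $t_N$ be a convex M-estimator of location satisfying* (1.1) *and* (1.3), *and let $0<\alpha\le1$. Then $\Delta_N=O(N^{-\alpha/2})$ if and only if* (1.2) *holds and*

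$$L_1(t)=at+O(|t|^{1+\alpha})\qquad\text{as }t\to0.\tag{1.4}$$

Thus the smoothness condition which BBG impose on $L_1$ is necessary for these estimators. Without the location structure we have the following statement.

**Theorem 1.3.** *For any convex M-estimator satisfying* (1.1), *any two of* (R), (S) *and* (M) *imply the third.*

It remains possible that (R) holds while (S) and (M) fail together. This does happen, and the cancellation can be complete.

**Theorem 1.4.** *There exist a random variable $X$ and a loss $f(x,t)$, convex and continuously differentiable in $t$, such that* (1.1) *holds with $t_0=0$ and $b=1$, the minimizer $t_N$ is almost surely unique, and*

$$\Delta_N=0\ \text{ for all }N\ge1,\qquad\text{while}\qquad\mathbf E|Y_0|^{2+\alpha}=\infty\ \text{ for all }\alpha>0.$$

*For this estimator both* (S) *and* (M) *fail for every $\omega(t)=t^\alpha$, $0<\alpha\le1$.*

By Ibragimov's theorem, the linear term of this exactly normal estimator approaches normality at no polynomial rate. For a sample mean, in contrast, exact normality forces normal observations. A weaker form of the cancellation occurs for least absolute deviation regression, see Example 2.3.

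The three theorems share one mechanism. Take $a=\sigma=1$. We show that if (R) holds and (M) fails, then along a sequence of scales $y\asymp1/t$,

$$\mathbf P\{Y_t<-y\}\approx e^{-2ty}\,\mathbf P\{Y_t>y\}.\tag{1.5}$$

The precise statement is (3.8). The left side then decays exponentially in $t$, at a speed depending on $y$. In a location model this is impossible, since the functions $t\to\mathbf P\{Y_t<-y\}$ are essentially translates of one another. Theorem 1.4 comes from solving exactly the nonlinear problem whose linearization is (1.5).

The construction gives non-Gaussian random walks $S_N$ with $\mathbf P\{S_N>0\}=\Phi(t\sqrt N)$ for all $N$, where $t>0$. By comparison, the laws of $\max\{S_N,0\}$ do determine a walk which takes positive values (Kwaśnicki (2020)). A non-characterization result for $\mathbf E|S_N|$ is given in arXiv:2612.20988.

We borrow several tools. The reduction to sums goes back to Huber (1964) and is the basis of BBG. Lemma 3.1 is a variant of Hall's leading term expansion, and our choice of scales is the classical device of Pólya peaks. Theorem 1.4 uses the Lévy exponents of Rogers (1983) and an inversion familiar from free probability (Biane (1997)). It also uses the idea, taken from Kwaśnicki (2019), of moving a Fourier integral to the curve on which the exponent is real.

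Section 2 contains applications. Section 3 contains the proofs of the results above, and the calculations for the applications are in Section 4.

## 2. Applications and Examples

**2.1. Huber's estimator of location.** Here $\rho'(x)=[x]_k$ with $k>0$. Let $F$ be the distribution function of $X$.

**Proposition 2.1.** *Assume* (1.1) *and let $0<\alpha\le1$. Then $\Delta_N=O(N^{-\alpha/2})$ if and only if*

$$\int_0^t\big(F(t_0+k+s)-F(t_0-k+s)-a\big)\,ds=O(|t|^{1+\alpha})\qquad\text{as }t\to0.$$

Hence only the difference between the irregularities of $F$ at the two points $t_0\pm k$ matters.

**2.2. The $L_p$-median.** Let $\rho(x)=|x|^p$ with $p>1$, and let $X$ be nondegenerate with $\mathbf E|X|^{2(p-1)}<\infty$. Let $t_0$ be its $L_p$-median, put $V=X-t_0$, and assume that $\mathbf E|V|^{p-2}<\infty$. Then (1.1) and (1.3) hold, so Corollary 1.2 applies for all $0<\alpha\le1$. For $\alpha<p-1$ the criterion can be stated directly in terms of the distribution.

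**Proposition 2.2.** *Under these assumptions let $p\ne2$, $0<\alpha\le1$ and $\alpha<p-1$. Then $\Delta_N=O(N^{-\alpha/2})$ if and only if, as $h\downarrow0$ and $x\to\infty$,*

$$\mathbf P\{|V|\le h\}=O(h^{2+\alpha-p}),\qquad\mathbf P\{|V|>x\}=O(x^{-(p-1)(2+\alpha)}),\tag{2.1}$$

*and, when $\alpha=1$,*

$$\mathbf E\,\mathrm{sign}(V)|V|^{p-3}\,\mathbb I\{|V|>h\}=O(1),\qquad\mathbf E\,\mathrm{sign}(V)|V|^{3(p-1)}\,\mathbb I\{|V|\le x\}=O(1).\tag{2.2}$$

In particular, the Hölder conditions of order less than one on $F$ in Propositions 2.3, 2.9 and 2.10 of BBG are necessary for each individual distribution. For $2<p<3$ and the rate $N^{-1/2}$, the first part of (2.2) is the exact replacement for their integrability condition.

**2.3. Least absolute deviation regression.** Let $X=(Z,V)$ and $f(X,t)=|V-tZ|$.

**Example 2.3.** Fix $\kappa\in(8/3,3)$. Let $\mathbf P\{Z>y\}=p_0y^{-\kappa}$ for $y\ge1$ and $\mathbf P\{Z=1/2\}=1-p_0$, with $p_0$ chosen so that $\mathbf EZ^2=1$. Given $Z=z\ge1$, let $V$ have the distribution function

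$$F_\kappa(v)=\frac12\Big(1+\tanh v-\frac{v}{\kappa\cosh^2v}\Big).$$

Given $Z=1/2$, let $V$ be centered normal, with variance chosen so that $a=1$. Then (1.1) holds with $t_0=0$, and $\Delta_N=O(N^{-1/2})$. Yet $|Y_0|=Z$, so (1.2) fails for every $\alpha>\kappa-2$.

## 3. Proofs

Except in the proof of Theorem 1.4, we replace $f(x,t)$ by $f(x,t_0+bt)/(b\sigma)$. Then $t_0=0$ and $a=\sigma=b=1$. Constants $c,C>0$ may depend on $f$, $\omega$ and the law of $X$. Note that $\omega(t)\ge ct$ for small $t$.

The score is nondecreasing in $t$. Hence $|Y_t|\le|Y_\delta|+|Y_{-\delta}|$ for $|t|\le\delta$, and $\mathbf E|Y_t-Y_0|=|L_1(t)|$. In particular the variables $Y_t^2$ are uniformly integrable, and $Y_t\to Y_0$ in mean square as $t\to0$.

Let $S_N(t)=\sum_{i=1}^Nf'(X_i,t)$. A minimizer exists when $S_N(-\delta)<0<S_N(\delta)$. By Chebyshev's inequality this event has probability at least $1-C/N$. Convexity therefore gives

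$$\mathbf P\{S_N(t)>0\}-C/N\le\mathbf P\{t_N\le t\},\qquad\mathbf P\{t_N<t\}\le\mathbf P\{S_N(t)\ge0\}+C/N.\tag{3.1}$$

We use only that $f'$ is a subgradient. So negative $t$ can be treated by *reflection*, which replaces $f(x,t)$, $Y_t$, $t_N$ by $f(x,-t)$, $-Y_{-t}$, $-t_N$. Both rescaling and reflection preserve the location structure.

Define

$$e(t)=\frac{\mathbf E\overline Y_t}{t(\mathbf E\overline Y_t^2)^{1/2}}-1,\qquad\gamma(t)=t\,\mathbf E\overline Y_t^3,\qquad\tau(t)=t^2\,\mathbf E\overline Y_t^4.$$

All three tend to zero with $t$, by (1.1) and uniform integrability. Condition (S) says that $e(t)=O(\omega(|t|))$.

For $|t|\le1/z$ we have $Y_{-1/z}\le Y_t\le Y_{1/z}$. Thus (M) implies, for large $z$ and all $|t|\le1/z$,

$$\mathbf P\{|Y_t|>z\}\le Cz^{-2}\omega(1/z),\qquad\mathbf E[Y_t]_z^4\le Cz^2\omega(1/z),\qquad\big|\mathbf E[Y_t]_z^3\big|\le Cz\,\omega(1/z).\tag{3.2}$$

The second bound follows by integrating the first, since $y\,\omega(1/y)$ is nondecreasing. Conversely, $\mathbf P\{|tY_t|>1\}\le t^2\tau(t)$. Hence

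$$\text{(M)}\iff\tau(t)+|\gamma(t)|=O(\omega(|t|)).\tag{3.3}$$

The following lemma is proved at the end of this section.

**Lemma 3.1.** *Let $|t|\le N^{-1/4}$, $z>0$, $m\in R$ and $1/2\le v\le2$. Put $\widetilde Y=[Y_t]_z$ and*

$$\Psi(y)=\Phi\Big(\frac{m+y/\sqrt N}{\sqrt v}\Big),\qquad\Lambda=N\,\mathbf E\big(\Psi(Y_t)-\Psi(0)\big)-m\sqrt N\,\Psi'(0)-\frac v2N\Psi''(0),$$

$$\varepsilon=|\sqrt N\,\mathbf E\widetilde Y-m|+|\mathbf E\widetilde Y^2-v|+N^{-1/2}|\mathbf E\widetilde Y^3|+N^{-1}\mathbf E\widetilde Y^4+N\,\mathbf P\{|Y_t|>z\}.$$

*If $N\ge N_0$ and $\varepsilon\le1$, then both $\mathbf P\{S_N(t)>0\}$ and $\mathbf P\{S_N(t)\ge0\}$ differ from $\Psi(0)+\Lambda$ by at most $C(\varepsilon^{3/2}+N^{-1/2})$. The constants $C$ and $N_0$ do not depend on $t,z,m,v$.*

In this section we always take $m=\sqrt N\,\mathbf E\widetilde Y$ and $v=\mathbf E\widetilde Y^2$. Then

$$\Lambda=N\,\mathbf E\big(\Psi(Y_t)-\Psi(\widetilde Y)\big)+N\,\mathbf E\big(\Psi(\widetilde Y)-\Psi(0)-\Psi'(0)\widetilde Y-\tfrac12\Psi''(0)\widetilde Y^2\big),\tag{3.4}$$

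and Taylor's formula gives $|\Lambda|\le C\varepsilon$.

**Proof of Theorem 1.3.**

*Step 1:* (S) *and* (M) *imply* (R). Put $\omega_N=\omega(N^{-1/2})$, $u_N=(2\ln(1/\omega_N))^{1/2}$ and $t=u/\sqrt N$. We have $1-\Phi(u_N)\le\omega_N$ and $u_N=O(\sqrt{\ln N})$. By (3.1), Lemma 3.1, reflection and the monotonicity of distribution functions, it suffices to prove that, with a suitable $z$,

$$|\Psi(0)-\Phi(u)|+|\Lambda|+\varepsilon^{3/2}\le C\omega_N\qquad\text{for }0<u\le u_N.$$

For $0<u\le2$ take $z=\sqrt N/2\le1/t$. Then (3.2) gives $\varepsilon\le C\omega_N$. Integrating the tail bound in (3.2) from $z$ to $1/t$, we get

$$|m-\sqrt N\,\mathbf E\overline Y_t|\le C\omega_N,\qquad|v-\mathbf E\overline Y_t^2|\le C\omega_N\ln(2/u).$$

Since $u\ln(2/u)$ is bounded, (S) yields $m/\sqrt v=u+O(\omega_N)$. This settles the first range.

For $2\le u\le u_N$ take $z=1/t\le u\sqrt N/4$. Since $\omega(t)\le u\omega_N$, (3.2) gives $\varepsilon\le Cu^3\omega_N$, and so $\varepsilon^{3/2}\le C\omega_N$. Moreover $m/\sqrt v=u(1+e(t))$, whence

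$$|\Psi(0)-\Phi(u)|\le Cu^2\varphi(u/2)\,\omega_N.$$

For large $N$ and $y\ge-u\sqrt N/4$, the argument of $\Phi$ in $\Psi(y)$ is at least $u/2$. For such $y$ the quantities $1-\Psi(y)$ and $N^{j/2}|\Psi^{(j)}(y)|$, $1\le j\le4$, are at most $Ce^{-u^2/10}$. By (3.4), (3.2) and $Y_t\ge Y_0$,

$$|\Lambda|\le C\varepsilon e^{-u^2/10}+N\,\mathbf P\{Y_0<-\sqrt N/2\}\le C\omega_N.$$

*Step 2: a consequence of* (R). Assume (R) for the rest of the proof. For $\lambda>0$ put

$$R_\lambda(w)=\int_0^w\Big(e^{-y-\lambda y^2}-\big(1-y+(\tfrac12-\lambda)y^2\big)\mathbb I\{|y|<1\}\Big)dy.$$

Then $|R_\lambda(w)|\le C_\lambda[w]_1^4$. We claim that, for each fixed $\lambda$, as $t\downarrow0$,

$$e(t)+\frac{1-2\lambda}6\gamma(t)+t^{-2}\,\mathbf ER_\lambda(tY_t)=o\big(|e(t)|+|\gamma(t)|+\tau(t)\big)+O(\omega(t)).\tag{3.5}$$

Let $u=(2\lambda)^{-1/2}$, $N=\lceil u^2/t^2\rceil$ and $z=1/t$. Then $\varepsilon=O(|\gamma|+\tau)$. By (R), (3.1) and Lemma 3.1,

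$$\Psi(0)-\Phi(\sqrt Nt)+\Lambda=o(|\gamma|+\tau)+O(\omega(t)).$$

Here $\Psi(0)-\Phi(\sqrt Nt)=(u\varphi(u)+o(1))\,e(t)$.

The function $w\to\Psi(w/t)$ and its first four derivatives converge uniformly to those of

$$\Phi(u+w/u)=\Phi(u)+\frac{\varphi(u)}u\int_0^we^{-y-\lambda y^2}dy.$$

Subtract from $\Psi(w/t)$ its cubic Taylor polynomial at $0$, evaluated at $[w]_1$. The result is $u^{-1}\varphi(u)R_\lambda(w)+o(1)[w]_1^4$, uniformly in $w$. Therefore (3.4) gives

$$\Lambda=u\varphi(u)\Big(\frac{1-2\lambda}6\gamma(t)+t^{-2}\,\mathbf ER_\lambda(tY_t)\Big)+o(|\gamma|+\tau),$$

which proves (3.5).

Using (3.5) with $\lambda=1/2$ and $\lambda=1$, and then reflection, we obtain for small $t\ne0$

$$|e(t)|+|\gamma(t)|\le C\big(\tau(t)+\omega(|t|)\big).\tag{3.6}$$

So if $\tau(t)=O(\omega(|t|))$, both (S) and (M) hold. In particular (R) and (M) imply (S).

*Step 3: the tails when $\tau(t)/\omega(|t|)$ is unbounded.* This ratio is bounded on each set $1/n\le|t|\le\delta$. Choose a point $h_n$ of that set at which the ratio is at least half its supremum there. Then $h_n\to0$. Passing to a subsequence and reflecting if necessary, we may assume $h_n>0$. With $\tau_n=\tau(h_n)$ we have

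$$\omega(h_n)=o(\tau_n),\qquad\tau(\pm sh_n)\le2s\tau_n\quad\text{for }1\le s\le\delta/h_n.$$

For $s=1,2,\dots$ and $w>0$ define

$$T_n^\pm(s,w)=\frac{\mathbf P\{\pm h_nY_{sh_n}>w\}}{h_n^2\tau_n}.$$

These functions satisfy

$$T_n^\pm(s,w)\le C\max\{s,1/w\}^3.\tag{3.7}$$

To see this, put $t=h_n\max\{s,1/w\}$. If $t\le\delta$, monotonicity bounds the probability by $\mathbf P\{|tY_{\pm t}|>1\}\le t^2\tau(\pm t)$. If $t>\delta$, bound it by $(t/\delta)^3$ and use $\tau_n\ge ch_n$.

By Helly's theorem and (3.6), there is a subsequence along which, for all $s$ and $w$,

$$T_n^\pm(s,w)\to T^\pm(s,w),\qquad e(sh_n)/\tau_n\to e_s,\qquad\gamma(sh_n)/\tau_n\to\gamma_s.$$

The definition of $\tau_n$, (3.7) and dominated convergence give

$$4\int_0^1w^3\big(T^+(1,w)+T^-(1,w)\big)dw=1.$$

The function $R_\lambda'(y)$ and its first two derivatives in $\lambda$ are $O(|y|^3e^{-|y|})$, locally uniformly in $\lambda>0$. We may therefore take $t=sh_n$ in (3.5), divide by $\tau_n$ and pass to the limit:

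$$e_s+\frac{1-2\lambda}6\gamma_s+\frac1s\int_0^\infty\big(R_\lambda'(sw)T^+(s,w)-R_\lambda'(-sw)T^-(s,w)\big)dw=0,\qquad\lambda>0.\tag{$*$}$$

Differentiating twice in $\lambda$, we find

$$\int_0^\infty w^4e^{-\lambda s^2w^2}\big(e^{-sw}T^+(s,w)-e^{sw}T^-(s,w)\big)dw=0,\qquad\lambda>0.$$

By uniqueness of the Laplace transform,

$$T^-(s,w)=e^{-2sw}\,T^+(s,w)\qquad\text{for }s=1,2,\dots\text{ and almost all }w>0.\tag{3.8}$$

The limits $T^\pm(1,\cdot)$ are nonincreasing and do not both vanish. Hence $T^+(1,w)>0$ on some interval $(0,w_0)$.

*Step 4:* (R) *and* (S) *imply* (M). In the situation of Step 3, put $s=1$ and $\lambda=1/2$ in $(*)$ and use (3.8). This gives

$$e_1=\int_0^1\big(1-w-(1+w)e^{-2w}\big)T^+(1,w)\,dw<0,$$

because $(1-w)/(1+w)<e^{-2w}$ on $(0,1)$. But (S) gives $e(h_n)=O(\omega(h_n))=o(\tau_n)$, that is, $e_1=0$. Thus $\tau(t)=O(\omega(|t|))$, and (M) follows from Step 2. $\square$

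**Proof of Theorem 1.1.** Sufficiency is part of Theorem 1.3. For necessity, by (3.6) it is enough to exclude the situation of Step 3. We now have $Y_t=\psi(t-X)$ with $\psi$ nondecreasing.

Choose $0<w_1<w_2<w_0$ at which (3.8) holds for all $s$. Monotonicity and (3.7) give $0<T^+(1,w_j)\le T^+(s,w_j)=O(s^3)$. Therefore

$$\ln T^-(s,w_j)=-2sw_j+O(\ln s)\qquad\text{as }s\to\infty.\tag{3.9}$$

Fix an integer $d\ge1$ with $T^-(1+d,w_1)<T^-(1,w_2)$. The same strict inequality holds for $T_n^-$ when $n$ is large.

The set $I_n(w)=\{x:h_n\psi(x)<-w\}$ is a left half-line, possibly empty or equal to $R$, and

$$h_n^2\tau_n\,T_n^-(s,w)=\mathbf P\{-X\in I_n(w)-sh_n\}.$$

Left half-lines are ordered by inclusion. The strict inequality thus forces

$$I_n(w_1)-(1+d)h_n\subset I_n(w_2)-h_n.$$

Translate both sets by $-(s-1)h_n$ and let $n\to\infty$. We obtain $T^-(s+d,w_1)\le T^-(s,w_2)$ for all $s$. Since $w_1<w_2$, this contradicts (3.9). $\square$

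**Proof of Corollary 1.2.** Let $z=1/|t|$ and $B_t=(|Y_t|+|Y_0|)|Y_t-Y_0|$. Then

$$\big|[Y_t]_z^j-[Y_0]_z^j\big|\le jz^{j-2}B_t\quad(j=2,3,4),\qquad\big|(Y_t-[Y_t]_z)-(Y_0-[Y_0]_z)\big|\le B_t/z.$$

By (1.3) and (3.3), condition (M) with $\omega(t)=t^\alpha$ is equivalent to

$$\mathbf E[Y_0]_z^4=O(z^{2-\alpha}),\qquad\mathbf E[Y_0]_z^3=O(z^{1-\alpha}).$$

Integration of tails shows that this is equivalent to (1.2). Under (1.2), the same inequalities give $\mathbf E\overline Y_t=L_1(t)+O(|t|^{1+\alpha})$ and $\mathbf E\overline Y_t^2=1+O(|t|^\alpha)$. Hence (S) is then equivalent to (1.4), and Theorem 1.1 applies. $\square$

**Proof of Theorem 1.4.** We construct laws $\mu_t$, stochastically increasing in $t$, with $\mu_t^{*N}(0,\infty)=\Phi(t\sqrt N)$. Their quantile functions will serve as the score.

Let $\mathbb C^+$ be the open upper half-plane. A *Pick function* is a holomorphic function on $\mathbb C^+$ with nonnegative imaginary part. We use the following result of Rogers (1983), see Theorem 3.3 and Remark 3.4 in Kwaśnicki (2019):

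> If $K(z)/z$ is a Pick function and $K(i\xi)\to0$ as $\xi\downarrow0$, then $\exp K(i\xi)$, $\xi>0$, is the characteristic function of an infinitely divisible law. Its Gaussian component has variance $\lim_{\xi\to\infty}(-2K(i\xi)/\xi^2)$.

*Step 1: parameters.* Let $\ell(x)=1/(2+\ln^+(1/x))$, so that $\ell'=\ell^2/x$ on $(0,1)$. For $0<r<1$ and $t\ge0$ put

$$\nu(dr)=c_0\,r\,\ell(r)^6dr,\qquad q=q(r,t)=r^2\exp\int_r^{r+2t}(1-\ell(x))^2\frac{dx}x,\qquad A=(t^2+q)^{1/2}.$$

We have $r^2\le q\le r(r+2t)$, and hence $r\le A\le r+t$. Differentiation, together with $q=(A-t)(A+t)$, gives

$$\partial_rq\ge q/r\ge r,\qquad0\le\tfrac12\partial_tq\le\big(1-\ell(r+2t)\big)^2(A-t).\tag{3.10}$$

For $t>0$, the inequality $(1-\ell)^2\ge1-2\ell$ gives $q\ge c_t\,r\,\ell(r)^2$. Consequently

$$\int\frac{d\nu}q\le\int\frac{d\nu}{r^2}<\infty,\qquad\text{and}\qquad\int\frac{d\nu}{q^2}<\infty\ \text{ if }t>0.\tag{3.11}$$

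Put $\sigma_t=\exp\int q^{-1}d\nu$. Then $\sigma_t\uparrow\sigma_0$ as $t\downarrow0$.

Fix $c_0\in(0,1]$ so small that

$$4\int\frac x{r+x}\,\frac{\nu(dr)}{r^2\ell(r)^2}\le\ell(x/2)\qquad\text{for all }x>0.\tag{3.12}$$

This is possible. The left side never exceeds $c_0/6$. For $x\le1$, splitting the integral at $r=\sqrt x$ bounds it by $Cc_0(\ell(\sqrt x)^3+\sqrt x)$, with an absolute constant $C$.

*Step 2: the laws $\mu_t$.* For $\zeta\in\mathbb C^+$ define

$$U(\zeta)=\int\frac{d\nu}{A^2-\zeta^2},\qquad G(\zeta)=(\zeta-t)e^{-U(\zeta)},\qquad H(\zeta)=(\zeta+t)e^{U(\zeta)}.$$

By (3.10), the image of $\nu$ under $r\to q$ has a compactly supported density $g\le1$. Thus

$$U=\int_0^\infty\frac{g(q)\,dq}{q-v},\qquad v=\zeta^2-t^2.$$

Comparison with $g\equiv1$ shows that $\operatorname{Im}U$ lies between $0$ and $\pi-\arg(\zeta-t)-\arg(\zeta+t)$. So $\arg H$ lies between $\arg(\zeta+t)$ and $\pi-\arg(\zeta-t)$, and $H$ is a Pick function.

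As a function of $v$, $1-e^{-U}$ is a Pick function. It is real and analytic on the real axis outside a compact subset of $[0,\infty)$, and it is $O(1/|v|)$ at infinity. It therefore equals $\int(q-v)^{-1}n(dq)$ for a finite measure $n$ on $[0,\infty)$. With $B=(q+t^2)^{1/2}\ge t$ we have

$$\frac{\zeta-t}{B^2-\zeta^2}=\frac{B-t}{2B}\cdot\frac1{B-\zeta}+\frac{B+t}{2B}\cdot\frac1{-B-\zeta}.$$

Hence $G(\zeta)=\zeta-t-P(\zeta)$, where $P(\zeta)=\int(s-\zeta)^{-1}\Pi(ds)$ for a finite positive measure $\Pi$ on $R$.

Fix $z\in\mathbb C^+$. The map $\zeta\to z+t+P(\zeta)$ sends the half-plane $\operatorname{Im}\zeta>\frac12\operatorname{Im}z$ into a compact subset of itself. By the Schwarz–Pick lemma it has exactly one fixed point there, and $|P'|<1$ at that point. Every fixed point in $\mathbb C^+$ has $\operatorname{Im}\zeta\ge\operatorname{Im}z$. So the equation $G(\zeta)=z$ has a unique solution $\zeta_t(z)\in\mathbb C^+$. By the implicit function theorem, this solution is holomorphic in $z$ and continuously differentiable in $t\ge0$.

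In the sector $\pi/4\le\arg(\zeta-t)\le3\pi/4$ we have $|A^2-\zeta^2|\ge q/2$. By (3.11), $G(\zeta)\sim(\zeta-t)/\sigma_t$ as $\zeta\to t$ in this sector. Rouché's theorem and the fixed point equation give, respectively,

$$\zeta_t(i\xi)=t+i\xi\sigma_t(1+o(1))\quad(\xi\downarrow0),\qquad\zeta_t(i\xi)=t+i\xi+O(1/\xi)\quad(\xi\to\infty).\tag{3.13}$$

Now set

$$K_t(z)=\tfrac12\big(\zeta_t(z)^2-t^2\big)=\tfrac12\,z\,H(\zeta_t(z)).$$

By the result quoted above, there is a law $\mu_t$ with $\widehat\mu_t(\xi)=\exp K_t(i\xi)$ for $\xi>0$. Its Gaussian component has variance one, so it has a positive continuous density. The family $\mu_t$ is weakly continuous in $t$.

*Step 3: moments.* Let $t>0$. In the sector above,

$$|U(\zeta)-\ln\sigma_t|\le2|\zeta^2-t^2|\int q^{-2}d\nu.$$

Since $\zeta_t(i\xi)-t=i\xi\,e^{U(\zeta_t(i\xi))}$, we get $K_t(i\xi)=i\xi t\sigma_t+O(\xi^2)$. Thus $\mu_t$ has finite variance and mean $t\sigma_t$.

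For $t=0$, symmetry and uniqueness give $\zeta_0(i\xi)=i\eta$ with $\eta>0$, and $\eta\sim\sigma_0\xi$ as $\xi\downarrow0$. Then $K_0(i\xi)=-\frac12\xi^2e^{2U(i\eta)}$ is real. So $\mu_0$ is symmetric with variance $\sigma_0^2$. Moreover, for $\eta<1$,

$$\ln\sigma_0-U(i\eta)=\int\frac{\eta^2\,\nu(dr)}{r^2(r^2+\eta^2)}\ge\frac12\int_0^\eta\frac{\nu(dr)}{r^2}=\frac{c_0}{10}\,\ell(\eta)^5.$$

Hence $K_0(i\xi)+\sigma_0^2\xi^2/2$ is not $O(\xi^{2+\alpha})$ for any $\alpha>0$. It follows that $\mu_0$ has no absolute moment of order greater than two.

*Step 4: positivity probabilities.* We show that

$$\mu_t^{*N}(0,\infty)=\Phi(t\sqrt N).\tag{3.14}$$

For $t=0$ this follows from symmetry. Let $t>0$, put $E(\zeta)=\exp(N(\zeta^2-t^2)/2)$, and let $\Gamma$ be the curve $\xi\to\zeta_t(i\xi)$, $\xi>0$. The Fourier inversion formula and the substitution $i\xi=G(\zeta)$ give

$$\pi\Big(\mu_t^{*N}(0,\infty)-\frac12\Big)=\int_0^\infty\operatorname{Im}e^{NK_t(i\xi)}\,\frac{d\xi}\xi=\int_\Gamma\operatorname{Im}\frac{E(\zeta)\,d\zeta}{\zeta-t}-\operatorname{Im}\int_\Gamma E(\zeta)U'(\zeta)\,d\zeta.$$

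By (3.13), $\Gamma$ leaves $t$ vertically and stays in a vertical strip, in which $E$ decays rapidly.

The function $U$ extends holomorphically across $(-t,t)$. In the region $|\zeta-t|\le t$, $\pi/4\le\arg(\zeta-t)\le\pi$ we have $|A^2-\zeta^2|\ge q/3$, so $U'$ is bounded there by (3.11). In the last integral we may therefore replace $\Gamma$ by the segment from $t$ to $0$, followed by the positive imaginary axis. Both $E$ and $U$ are real on this path. The last term thus vanishes.

In the other integral, replace $\Gamma$ by the ray $t+i(0,\infty)$. The small circular arc around $t$ joining the two curves subtends an angle tending to zero, so it contributes nothing in the limit. What remains is

$$\int_0^\infty\operatorname{Im}e^{N(it\xi-\xi^2/2)}\,\frac{d\xi}\xi.$$

This is the inversion integral of the normal law with mean $Nt$ and variance $N$, and (3.14) follows.

*Step 5: monotonicity in $t$.* The functions $\zeta=\zeta_t(z)$ and $K=K_t(z)$ satisfy

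$$\zeta^2=t^2+2K,\qquad z=(\zeta-t)\exp\Big(-\int\frac{d\nu}{q-2K}\Big).$$

Put $D=\frac1{\zeta(\zeta-t)}-2\int(q-2K)^{-2}d\nu$. Logarithmic differentiation in $z$ and in $t$ gives

$$D\,\partial_zK=\frac1z,\qquad D\,\partial_tK=\frac1\zeta-\int\frac{\partial_tq\;d\nu}{(q-2K)^2}.$$

Eliminating $D$, we obtain

$$\partial_tK_t(z)=zJ_t'(z),\qquad\text{where}\quad J_t(z)=\zeta_t(z)-\frac12\int\frac{\partial_tq\;d\nu}{A^2-\zeta_t(z)^2}.\tag{3.15}$$

We claim that $J_t$ is a Pick function. Write $\zeta=\zeta_t(z)=x+iy$. Then

$$\operatorname{Im}J_t(z)=y-\int\tfrac12\partial_tq\;dW,\qquad dW=\frac{2xy\,d\nu}{|A^2-\zeta^2|^2}.$$

For $x\le0$ the claim is clear. Let $x>0$. The total mass of $W$ is $\operatorname{Im}U(\zeta)\in[0,\pi)$. It is less than $\arg(\zeta-t)$, because $G(\zeta)=z\in\mathbb C^+$. We split the range of $r$ in two.

First consider those $r$ for which $|A-\zeta|\le\ell(r+2t)(A-t)$. For them

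$$x-t\ge(1-\ell(r+2t))(A-t)>0,\qquad x\le2(r+2t).$$

By (3.10), $\frac12\partial_tq\le(1-\ell(x/2))(x-t)$. Since $(x-t)\arg(\zeta-t)\le y$, these $r$ contribute at most $(1-\ell(x/2))\,y$ to the integral.

For all other $r$ use

$$|A-\zeta|\ge\ell(r)(A-t),\qquad|A+\zeta|\ge A+x,\qquad\tfrac12\partial_tq\le A-t,\qquad A-t\ge\frac{r^2}{2A}.$$

Their contribution is then at most $y$ times the left side of (3.12), hence at most $\ell(x/2)\,y$. The two contributions sum to at most $y$, which proves the claim.

By the Nevanlinna representation, $J_t'(z)=\beta_t+\int(s-z)^{-2}\pi_t(ds)$ with $\beta_t\ge0$ and a positive measure $\pi_t$. For $t>0$ and small $\xi$ we have $\operatorname{Re}\zeta_t(i\xi)>0$, so that $\operatorname{Im}J_t(i\xi)\le\operatorname{Im}\zeta_t(i\xi)$. By (3.13),

$$\beta_t+\int s^{-2}\pi_t(ds)=\lim_{\xi\downarrow0}\frac{\operatorname{Im}J_t(i\xi)}\xi\le\sigma_0.$$

For $s\ne0$, the function $(1-i\xi/s)^{-2}$ is a characteristic function. Hence $J_t'(i\xi)$, $\xi>0$, is the Fourier transform of a positive measure of mass at most $\sigma_0$.

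Integrate (3.15) in $t$ and apply Bochner's theorem. For $0\le t<t'$ this gives

$$\widehat\mu_{t'}(\xi)-\widehat\mu_t(\xi)=i\xi\int_t^{t'}\widehat\mu_s(\xi)J_s'(i\xi)\,ds=i\xi\,\widehat M(\xi)$$

with a finite positive measure $M$. The identity between the outer terms extends to $\xi<0$ by conjugation. It follows that $\int h\,d\mu_{t'}-\int h\,d\mu_t=\int h'\,dM$ for Schwartz functions $h$. By a cutoff, this holds for all smooth $h$ with $h$ and $h'$ bounded. Taking $h$ nondecreasing shows that $\mu_t$ increases stochastically.

*Step 6: the estimator.* For $t<0$ let $\mu_t$ be the mirror image of $\mu_{-t}$. The family $\mu_t$, $t\in R$, is weakly continuous and stochastically increasing, and it satisfies (3.14).

Let $X$ be uniform on $(0,1)$, let $F_t$ be the distribution function of $\mu_t$, and put

$$f(x,t)=\int_0^tF_s^{-1}(x)\,ds.$$

The integrand is continuous and nondecreasing in $s$. So $f$ is convex and continuously differentiable in $t$, and $Y_t$ has law $\mu_t$. By Step 3, $L_1(t)=t\sigma_{|t|}$, and (1.1) holds with $a=\sigma=\sigma_0$.

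The function $S_N(t)$ is continuous and nondecreasing. Almost surely it vanishes at no rational point, and by (3.14) it takes both signs. It therefore has exactly one zero $t_N$, and

$$\mathbf P\{t_N<t\}=\mathbf P\{S_N(t)>0\}=\Phi(t\sqrt N).$$

Finally, (M) with $\omega(t)=t^\alpha$ would give $\mathbf E|Y_0|^{2+\alpha/2}<\infty$ by (3.2), contrary to Step 3. By Theorem 1.3, (S) fails as well. $\square$

**Proof of Lemma 3.1.** Let $\chi(\theta)=\mathbf E\exp(i\theta Y_t/\sqrt N)$. Since $|\mathbf EY_t|\le CN^{-1/4}$,

$$|\chi(\theta)-1|\le C\big(|\theta|N^{-3/4}+\theta^2/N\big).$$

By uniform integrability there is a small $c>0$ such that, for $|\theta|\le c\sqrt N$ and large $N$,

$$1-\operatorname{Re}\chi\ge\frac{\theta^2}{4N},\qquad|\chi|^2=1-2(1-\operatorname{Re}\chi)+|\chi-1|^2\le1-\frac{2\theta^2}{5N}.$$

In this range it follows that

$$\big|\chi^N-e^{N(\chi-1)}\big|\le CN|\chi-1|^2e^{-\theta^2/10}\le CN^{-1/2}(\theta^2+\theta^4)e^{-\theta^2/10}.$$

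Write $N(\chi-1)=im\theta-v\theta^2/2+r(\theta)$. By Taylor's formula,

$$r(\theta)=N\,\mathbf E\big(e^{i\theta Y_t/\sqrt N}-e^{i\theta\widetilde Y/\sqrt N}\big)+O\big(\varepsilon(|\theta|+\theta^4)\big).$$

The first term is at most $2\varepsilon$ in modulus. By the Cauchy–Schwarz inequality it is also at most $C|\theta|\varepsilon^{1/2}$. Thus $|r|^2\le C\varepsilon^{3/2}(|\theta|+\theta^8)$.

Put $g(\theta)=e^{im\theta-v\theta^2/2}(1+r(\theta))$. Using $|e^{w+r}-e^w(1+r)|\le|r|^2\max\{|e^w|,|e^{w+r}|\}$, we get

$$|\chi^N(\theta)-g(\theta)|\le C\big(\varepsilon^{3/2}+N^{-1/2}\big)(|\theta|+\theta^8)e^{-\theta^2/10},\qquad|\theta|\le c\sqrt N.$$

Since $r=N(\chi-1)-im\theta+v\theta^2/2$, the function $g$ is the Fourier transform of a finite signed measure of total mass one, which assigns mass $\Psi(0)+\Lambda$ to $(0,\infty)$. Its density is bounded by $\int|g|\le C$. Esseen's smoothing inequality (Petrov (1975), Chapter V), applied on $|\theta|\le c\sqrt N$, completes the proof. $\square$

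## 4. Appendix

**Proof of Proposition 2.1.** The score is bounded and $\mathbf E|Y_t-Y_0|=|L_1(t)|$, so (1.2) and (1.3) hold. Moreover

$$L_1(t)=\int_0^t\big(F(t_0+k+s)-F(t_0-k+s)\big)ds.$$

Apply Corollary 1.2. $\square$

**Proof of Proposition 2.2.** After dividing the loss by $p$, we have $Y_t=\psi(t-V)$ with $\psi(x)=|x|^{p-1}\mathrm{sign}(x)$. For $|t|\le1$,

$$|Y_t-Y_0|\le C|t|(1+|V|^{p-2}),\qquad|Y_t|\le C(1+|V|^{p-1}).$$

This gives (1.3) and, by dominated convergence, (1.1) with $a=\mathbf E\psi'(-V)$. The second conditions in (2.1) and (2.2) restate (1.2). By Corollary 1.2 it remains to show that the first conditions are equivalent to (1.4).

If $\alpha\le p-2$, the first conditions hold automatically. So does (1.4), since $|\psi'(x+t)-\psi'(x)|\le C|t|^\alpha(1+|x|)^{p-2}$ for $|t|\le1$. We may thus assume $p-2<\alpha<p-1$, and then $p<3$.

Suppose first that $\mathbf P\{|V|\le h\}=O(h^{2+\alpha-p})$. Summation over dyadic shells gives

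$$\mathbf E|V|^{p-2}\,\mathbb I\{|V|\le h\}=O(h^\alpha),\qquad\mathbf E|V|^{p-4}\,\mathbb I\{|V|>h\}=O(h^{\alpha-2}).$$

Consider the difference $\psi(t-x)-\psi(-x)-t\psi'(-x)$. For $|x|\le2|t|$ it is $O(|t|^{p-1}+|t||x|^{p-2})$. For $|x|>2|t|$ it equals $\frac12t^2\psi''(-x)+O(|t|^3|x|^{p-4})$. Hence

$$L_1(t)-at=-\frac{(p-1)(p-2)}2\,t^2\;\mathbf E\,\mathrm{sign}(V)|V|^{p-3}\,\mathbb I\{|V|>2|t|\}+O(|t|^{1+\alpha}).$$

For $\alpha<1$ the expectation is $O(|t|^{\alpha-1})$, again by dyadic summation, and (1.4) holds. For $\alpha=1$, (1.4) is equivalent to the first condition in (2.2).

It remains to deduce the first condition in (2.1) from (1.4). For $\operatorname{Re}w>0$, the antiderivative $r^p(w\pm ir)^{-p}/(pw)$ shows that

$$\int_0^\infty r^{p-1}(w\pm ir)^{-1-p}dr=\frac{e^{\mp i\pi p/2}}{pw}.$$

Put $g(s)=\operatorname{Im}(1-is)^{-1-p}$ and take $w=1-ix$. We obtain

$$\int_R\psi(s-x)g(s)\,ds=\frac{2\sin(\pi p/2)}{p\,(1+x^2)}.$$

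The constant is nonzero, since $1<p<3$ and $p\ne2$. Also $\int_Rs\,g(s)\,ds=0$ by Cauchy's theorem, because $p>1$.

The bound $|L_1(t)-at|\le C|t|^{1+\alpha}$ extends to all real $t$, since $L_1(t)=O(|t|^{p-1})$ at infinity and $p-1<1+\alpha$. Take $x=V/h$ and use Fubini's theorem:

$$\mathbf P\{|V|\le h\}\le2\,\mathbf E\frac1{1+V^2/h^2}\le Ch^{1-p}\int_R|L_1(hs)-ahs|\,|g(s)|\,ds\le Ch^{2+\alpha-p}.$$

The last step uses $\int|s|^{1+\alpha}|g(s)|\,ds<\infty$, which holds because $\alpha<p-1$. $\square$

**Proof of the statements of Example 2.3.** We have

$$2F_\kappa'(v)=\frac{1-1/\kappa+(2/\kappa)\,v\tanh v}{\cosh^2v}>0,$$

so $F_\kappa$ is a symmetric distribution function. The score is $Y_t=Z\,\mathrm{sign}(tZ-V)$ almost surely, and $\sigma=1$. The event $Z\ge1$ contributes $p_0(\kappa-1)/(\kappa-2)<1$ to $a$. Hence the variance of the normal component can be chosen to make $a=1$. Furthermore,

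$$|L_1(t)-t|\le C\,\mathbf EZ\min\{|tZ|,|tZ|^3\}=O(|t|^{\kappa-1}).$$

Differentiation in $y$ verifies that, for $y\ge1$,

$$\mathbf P\{\pm Y_t>y\}=\tfrac12p_0\,y^{-\kappa}\big(1\pm\tanh(ty)\big).\tag{4.1}$$

Thus (1.5) is an equality for these $y$.

By symmetry and monotonicity it suffices to consider $t=u/\sqrt N$ with $0<u\le\sqrt{\ln N}$. Apply Lemma 3.1 with $m=u$, $v=1$ and $z=\sqrt N$. Then $\Psi(0)=\Phi(u)$ and $\varepsilon\le C(1+u^2)N^{1-\kappa/2}$. Since $\kappa>8/3$, we have $\varepsilon^{3/2}=O(N^{-1/2})$. Integration by parts gives

$$\Lambda=\sqrt N\,\varphi(u)\int_0^\infty e^{-y^2/(2N)}\big(e^{-ty}\,\mathbf P\{Y_t>y\}-e^{ty}\,\mathbf P\{Y_t<-y\}\big)dy-\tfrac12u\varphi(u).$$

By (4.1) the integrand vanishes for $y\ge1$. The integral over $(0,1)$ equals

$$\mathbf E[Y_t]_1-t\int_0^1y\,\mathbf P\{Z>y\}\,dy+O(t^2+t/N).$$

The normalizations $a=1$ and $\mathbf EZ^2=1$ yield

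$$\mathbf E[Y_t]_1=\Big(1-\frac{p_0}{\kappa-2}\Big)t+O(t^2),\qquad\int_0^1y\,\mathbf P\{Z>y\}\,dy=\frac12-\frac{p_0}{\kappa-2}.$$

The integral is therefore $t/2+O(t^2+t/N)$, and $\Lambda=O(N^{-1/2})$ uniformly in $u$. Lemma 3.1 and (3.1) now give $\Delta_N=O(N^{-1/2})$. $\square$
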